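# Distributed Finite-time Differentiator Beyond the Directed Cut Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $q$-dimensional signal with bounded $(m+1)$-th derivative is measured in parts by agents that exchange scalar signals over a fixed, strongly connected directed network. This paper determines when every agent can recover the signal and its first $m$ derivatives exactly in a finite time, with the optimal orders of accuracy under bounded noise. For finite-dimensional semialgebraic protocols, this is possible if and only if a partition condition holds in which the link directions do not appear. Thus an agent that receives one scalar can differentiate a signal of any dimension, provided that it sends enough scalars back. The construction uses oscillators whose states lie on a cone. In contrast, stable time-invariant Filippov protocols on Euclidean state spaces are shown to obey the directed cut bound. The dual construction gives a necessary and sufficient condition for finite-time tracking by disturbed first-order agents with arbitrary fixed linear sensing and no communication. Both designs are made offline from knowledge of the network and use widely separated gains.

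## I. Introduction

An exact differentiator recovers the derivatives of a measured signal $f(t)$ when only a bound on a higher derivative is known. Sliding modes achieve this in a finite time for the first derivative [1] and for any order $m$ [2], and a Lyapunov analysis is given in [3]. Under noise of size $\varepsilon$, the error in the $k$-th derivative has the optimal order $\varepsilon^{1-k/(m+1)}$.

Chen, Du and Li [4] introduced a distributed finite-time differentiator (DFD) for strongly connected directed graphs, using relative or absolute positions, and derived a consensus controller from it by duality. Arbitrary orders were treated in [5]. Noise and sampling on undirected graphs were analyzed in [6], and a common Lyapunov framework, which also covers vector signals, was developed in [7]. In these algorithms each agent transmits its whole position estimate, so a signal in $\mathbb R^q$ requires $q$ scalars on every link.

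This raises the question of which networks admit a DFD at all. Network coding [8], [9] suggests a directed cut condition: each group of agents should receive as many scalars as its own sensors lack. For linear time-invariant networks this bound holds even with feedback links [10]. Consensus with projected messages has been studied in [11], [12], but those results concern asymptotic agreement on constant quantities. For exact differentiation, the directed cut condition turns out not to be necessary.

The contributions are as follows. Firstly, every stable time-invariant Filippov protocol on Euclidean state spaces is shown to obey the directed cut bound (Theorem 1). This class contains the leader-follower differentiators of [4]–[7]. Secondly, a DFD that passes this bound by an arbitrarily large factor is constructed. On strongly connected networks it works under a partition condition that is also necessary for semialgebraic protocols with optimal accuracy orders (Theorem 2). Thirdly, the controller of [4] is extended from the pinned Laplacian to every fixed sensing matrix for which tracking is possible (Theorem 4).

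Several ingredients have earlier sources. Signaling between decentralized controllers goes back to [13], [14], and messages that shrink with the error appear in [15]. Lemma 2 combines hypergraph orientation [16] with algebraic network coding [9], and is close to the rigidity theorem of [17]. Theorem 1 is an obstruction of Brockett type [19]. The splicing of executions in the necessity proof is familiar from message-space bounds [20]. The new step is a finite-dimensional signaling mechanism that works at every scale, occupies no additional channel, and vanishes in a finite time while the unknown input keeps acting.

**Notations.**

1. $\lfloor x\rceil^a=|x|^a\operatorname{sgn}x$, applied entrywise, with $\lfloor0\rceil^0=[-1,1]$. Also $x_+=\max(x,0)$.
2. $|\cdot|$ is the Euclidean norm, and $\|\cdot\|$ is the maximum norm or its induced matrix norm.
3. The order $m\ge1$ is fixed, and $\alpha=m/(m+1)$.

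## II. Necessary preparation

### A. Graph theory

Let $\Gamma=\{1,\dots,N\}$ be the set of agents. A *channel* $c$ carries one real signal $p_c(t)$ from a sender $j_c$ to one or more listeners. Let $\Gamma_c$ consist of the sender and the listeners. There are finitely many channels, and parallel ones are allowed. The communication graph has an arc from each sender to each of its listeners.

Agent $i$ has a sensor matrix $C_i$ with $q$ columns, possibly zero. For $S\subseteq\Gamma$, let $C_S$ stack the matrices $C_i$, $i\in S$. Let $d(S)$ count the channels with sender outside $S$ and a listener in $S$. The *directed cut condition* is

$$\operatorname{rank}C_S+d(S)\ge q\qquad\text{for all nonempty }S\subseteq\Gamma. \tag{1}$$

Consider partitions $\Gamma=S_0\cup S_1\cup\dots\cup S_n$ in which only $S_0$ may be empty, and let $n_c$ be the number of parts that meet $\Gamma_c$. The *partition condition* is

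$$\sum_{j=1}^n\operatorname{rank}C_{S_j}+\sum_c(n_c-1)\ge nq\qquad\text{for all such partitions}. \tag{2}$$

It does not depend on which member of $\Gamma_c$ is the sender.

### B. Some useful lemmas

**Lemma 1** ([2], [3]). Given $L>0$, consider

$$\dot z_k\in z_{k+1}-\lambda_k\lfloor z_0+\sigma\rceil^{\frac{m-k}{m+1}},\quad k=0,\dots,m,\qquad |z_{m+1}|\le L. \tag{3}$$

There are gains $\lambda_k>0$, constants $\gamma,\vartheta>0$, and a continuous positive definite function $W(z_0,\dots,z_m)$ with the following properties. It is $C^1$ off the origin and homogeneous of degree one when $z_k$ has weight $m+1-k$. Moreover, $\dot W\le-\gamma$ whenever $1/2\le W\le2$ and $|\sigma|\le\vartheta$.

For $\sigma=0$, take a power of the Lyapunov function in [3]. Small $\sigma$ is then covered by compactness and upper semicontinuity.

**Lemma 2.** If (2) holds, there are row vectors $\pi_c\in\mathbb R^{1\times q}$ such that the equations

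$$C_ie_i=0\quad(i\in\Gamma),\qquad \pi_c(e_i-e_j)=0\quad(\text{all }c,\ i,j\in\Gamma_c) \tag{4}$$

force $e_1=\dots=e_N=0$ in $\mathbb R^q$.

**Proof.** The matroid and flow theorems used here can be found in [18].

*Step 1: reassigning the senders.* Put $b(S)=\operatorname{rank}C_S+\#\{c:\Gamma_c\cap S\ne\emptyset\}-q$. This function is integer-valued, nondecreasing and submodular. Condition (2) says that, for disjoint nonempty $S_1,\dots,S_n$,

$$\sum_{j=1}^n b(S_j)\ge\#\{c:\Gamma_c\subseteq S_1\cup\dots\cup S_n\}. \tag{5}$$

In particular, $b\ge0$ on nonempty sets.

For a set $X$ of pairs $(c,i)$ with $i\in\Gamma_c$, let $\beta(X)$ be the value of $b$ on the agents occurring in $X$. By Edmonds' theorem on matroids induced by submodular functions, the sets all of whose nonempty subsets $X$ satisfy $\#X\le\beta(X)$ are the independent sets of a matroid. The rank of $X$ is the minimum of $\#X_0+\sum_{j\ge1}\beta(X_j)$ over partitions of $X$ in which only $X_0$ may be empty.

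Let $X$ consist of all pairs belonging to a set $E'$ of channels, and take such a partition. Merge any overlapping agent sets of $X_1,X_2,\dots$. This does not increase the sum of their $b$-values, by submodularity and $b\ge0$. By (5), that sum is at least the number of channels of $E'$ with no pair in $X_0$. Hence $X$ has rank at least $\#E'$.

Rado's theorem now gives an independent set containing one pair $(c,o_c)$ for each channel. So $\#\{c:o_c\in S\}\le b(S)$ for all nonempty $S$. This is (1) for the auxiliary network in which $o_c$ sends channel $c$ to the rest of $\Gamma_c$.

*Step 2: coding in the auxiliary network.* Let $d'$ be its cut function, and fix an agent $i$. The sets of sensor rows that can be routed to $i$ along channel-disjoint paths form a matroid (a gammoid). By the max-flow min-cut theorem, a set $Y$ of rows has rank
$$\min_{S\ni i}\big(\#\{\text{rows of }Y\text{ held in }S\}+d'(S)\big).$$
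Adding the linear rank of the rows outside $Y$ gives at least $\min_{S\ni i}(\operatorname{rank}C_S+d'(S))\ge q$. By the matroid intersection theorem, $q$ linearly independent rows can be routed to $i$.

Define the rows $\pi_c$ by
$$\pi_c=\sum_{c':\,o_c\in\Gamma_{c'}}K_{cc'}\pi_{c'}+P_cC_{o_c},\qquad\det(I-K)\ne0,$$
where $P_c$ are row vectors and the other entries of $K$ vanish. The routing just found is a choice of $(K,P)$, with $K$ nilpotent, for which $C_i$ and $\{\pi_c:i\in\Gamma_c\}$ together have rank $q$. Minors are rational in $(K,P)$, so a generic choice has this property for all $i$ at once.

If (4) holds, the common values $t_c=\pi_ce_i$, $i\in\Gamma_c$, satisfy $t=Kt$. Hence $t=0$, and the rank property gives $e_i=0$. ∎

**Lemma 3.** Let $\dot\chi=A(t)\chi+B(t)w$, $Y=C(t)\chi$ have analytic coefficients on an interval and fewer outputs than inputs. On some compact subinterval there is a continuous input $w\not\equiv0$ that gives $Y\equiv0$ from the zero initial state.

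**Proof.** Use induction on the number of outputs, the case of none being trivial. Let $c_0$ be the first row of $C$, and put $c_{j+1}=\dot c_j+c_jA$.

If $c_jB\equiv0$ for all $j$, the impulse response of this output is analytic and flat on the diagonal. It therefore vanishes, and the output can be dropped.

Otherwise take the least $j$ with $c_jB\not\equiv0$, and restrict to a subinterval on which one entry of $c_jB$ has no zero. Solve $c_{j+1}\chi+c_jBw=0$ for the corresponding input. Under this feedback, the first output stays zero from the zero state. What remains is an analytic system with one input and one output fewer. ∎

## III. Motivations

Let $f(t)\in\mathbb R^q$ be called *admissible* if $f^{(m)}$ is locally absolutely continuous and $\|f^{(m+1)}\|\le l$, where $l>0$ is known.

**Definition 1 (Protocol).** Agent $i$ has a state $\xi_i$ in a closed set $X_i\subseteq\mathbb R^{n_i}$, governed by $\dot\xi_i\in F_i(\xi_i,v_i)$. The input $v_i$ consists of its reading of $C_if$ and the messages it hears. The map $F_i$ is upper semicontinuous with nonempty compact convex values. Its outgoing messages are continuous functions of $\xi_i$ and its sensor reading. Its estimates $\hat f_{i,0},\dots,\hat f_{i,m}$ are continuous functions of $(\xi_i,v_i)$.

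A *solution* is a family of locally absolutely continuous paths $\xi_i(t)\in X_i$ satisfying all the inclusions almost everywhere. *Noise of size $\varepsilon$* is a measurable additive error, bounded by $\varepsilon$, in each entry of each $v_i$. The protocol is *semialgebraic* if the sets $X_i$ and the graphs of all these maps are semialgebraic. This allows sign functions, saturations, rational powers and internal clocks.

**Definition 2 (Robust DFD).** A protocol is a robust DFD if the following hold.

1. For every admissible $f$ and every initial state, a noise-free solution exists on $[0,\infty)$.
2. There are a constant $\varkappa$ and a time $T$, the latter depending only on the initial values of $\xi,f,\dots,f^{(m)}$, such that every solution with admissible $f$ and noise of size $\varepsilon\ge0$ satisfies

$$\|\hat f_{i,k}(t)-f^{(k)}(t)\|\le\varkappa\,\varepsilon^{1-\frac{k}{m+1}},\qquad t\ge T,\quad i\in\Gamma,\quad 0\le k\le m. \tag{6}$$

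The usual sliding-mode algorithms have $X_i=\mathbb R^{n_i}$. For such protocols, (1) is needed even to estimate constant signals.

**Theorem 1.** Suppose that all $X_i=\mathbb R^{n_i}$ and that the noise-free network with $f=0$ has a locally asymptotically stable equilibrium. Let $S$ violate (1), and let $i\in S$. For every small $\rho>0$, there are a constant signal $f$ with $|f|=\rho$ and a noise-free equilibrium at which $|\hat f_{i,0}-f|\ge\rho$.

**Proof.** Put $Z=\ker C_S$ and $d=d(S)<\dim Z$. Write $\xi=(\xi_a,\xi_b)$, where $\xi_b$ collects the states in $S$. For constant $f\in Z$, the network is
$$\dot\xi\in F(\xi,f)=F_a(\xi,f)\times F_b\big(\xi_b,h(\xi_a,f)\big),$$
where $h\in\mathbb R^d$ lists the messages entering $S$. The orthogonal projection of $\hat f_{i,0}$ onto $Z$ has the form $g(\xi_b,h(\xi_a,f))$.

The equilibrium has a smooth strict Lyapunov function $V$ [21]. On a small ball $O$ around it, $\deg(\nabla V,O)=1$, since an isolated critical point that is a local minimum has index one [22]. For small $\rho$, upper semicontinuity gives
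$$\langle\nabla V(\xi),v\rangle<0\quad\text{for }\xi\in\partial O,\ |f|\le\rho,\ v\in F(\xi,f). \tag{7}$$
Take an open ball $P\subset\mathbb R^d$ about zero containing all $h(\xi_a,f)$ with $\xi\in\bar O$ and $|f|\le\rho$.

On these compact sets, the approximate selection theorem [23] and the Weierstrass theorem give polynomial maps $F_a^\epsilon,F_b^\epsilon,g^\epsilon$ whose graphs lie within $\epsilon$ of those of $F_a,F_b,g$. The map $(\xi_b,p)\mapsto(F_b^\epsilon,g^\epsilon)$ goes into a space of larger dimension, so its image has measure zero. After an arbitrarily small translation, it never vanishes. Define
$$\phi(\xi_b,p)=\frac{-\rho\,g^\epsilon}{|g^\epsilon|+|F_b^\epsilon|},\qquad \Psi(\xi,p)=\big(F_a^\epsilon(\xi,\phi),\ F_b^\epsilon(\xi_b,p),\ p-h(\xi_a,\phi)\big).$$

Deform the first two components of $\Psi$ linearly to $-\nabla V$, and then the third linearly to $p$. Any zero during these deformations has $p\in P$. By (7) and compactness, none has $\xi\in\partial O$ when $\epsilon$ is small. Hence $\deg(\Psi,O\times P)=\pm1$, and $\Psi$ has a zero.

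At that zero $F_b^\epsilon=0$. So $f=\phi$ has norm $\rho$, and $g^\epsilon$ is a nonpositive multiple of $f$. Let $\epsilon\to0$ along a convergent subsequence. Since $F$ has closed graph, the limit is an equilibrium with $|f|=\rho$ and $g=-\theta f$ for some $\theta\ge0$. Thus $|\hat f_{i,0}-f|\ge(1+\theta)\rho$. ∎

The idea for passing this bound is as follows. An agent transmits a projection of its own estimate, and a better informed listener observes the mismatch. Only this mismatch has to travel back. It is as small as the estimation error, so it can be carried by a small, fast oscillation on a channel that is already in use. The oscillator must start whenever there is something to send, and this is ensured by placing its state on a cone.

## IV. Distributed finite-time differentiator

### A. Problem statement

As in [4], two settings are considered. The absolute setting (DFD-A) is that of Section III. In the relative setting (DFD-R), the followers obey
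$$x_i^{(m+1)}=u_i+d_i,\qquad\|d_i\|\le l_1,$$
where $l_1$ is known and $u_i$ is locally bounded and known to agent $i$. This agent measures $C_ir_i$, where $r_i=f-x_i$, and $x_{j_c}-x_i$ for each channel it hears. These measurements are subject to noise. It must estimate $r_i,\dots,r_i^{(m)}$ in the sense of Definition 2, and $T$ may also depend on the followers' initial states.

**Assumption 1.** The communication graph is fixed and strongly connected.

**Theorem 2.** Under Assumption 1, in either setting and for any $m\ge1$, a semialgebraic robust DFD exists if and only if (2) holds.

If (2) fails, every semialgebraic protocol that satisfies Definition 2 for $\varepsilon=0$ has worst-case position error, after time $T$, at least a positive multiple of $\sqrt\varepsilon$ for all small $\varepsilon$.

Sufficiency is proved in Sections IV-B to IV-D, and necessity in Section IV-E.

### B. Design of a signaling element

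The *transmitter* has input $v\ge0$, output $\eta=\omega_1$, and state on the cone $\{(a,\omega)\in\mathbb R\times\mathbb R^2:|\omega|=a\}$:

$$\dot a=\Lambda\lfloor v-a\rceil^\alpha,\qquad \dot\omega\in(\dot a\,I+\Omega a^\alpha J)\operatorname{dir}(\omega). \tag{8}$$

Here $J$ is the rotation by $\pi/2$, $\operatorname{dir}(\omega)=\omega/|\omega|$ for $\omega\neq0$, and $\operatorname{dir}(0)$ is the closed unit disc. While $a>0$, this is an oscillator with amplitude $a$ and angular frequency $\Omega a^{\alpha-1}$.

The *receiver* consists of two peak detectors with input $u$:

$$\dot\mu^+=\psi(u-\mu^+),\qquad\dot\mu^-=-\psi(\mu^--u),\qquad \psi(s)=\begin{cases}R\lfloor s\rceil^\alpha,&s\ge0,\\ \Lambda\lfloor s\rceil^\alpha,&s<0.\end{cases} \tag{9}$$

**Lemma 4.** Given $D,\tau,\varsigma>0$, there are $\Lambda,\Omega,R>0$ with the following property. On an interval starting at $t_0$, suppose that
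$$|v-v^0|\le\epsilon_1,\qquad|u-g-\eta|\le\epsilon_2,$$
where $v^0$ and $g$ are $D$-Lipschitz. Suppose also that $v,v^0,a,g,u,\mu^\pm$ are bounded by $D$ in absolute value. Then, for $t\ge t_0+\tau$ in that interval,
$$\big|\tfrac12(\mu^+-\mu^-)-v^0\big|\le\epsilon_1+\epsilon_2+3\varsigma.$$

**Proof.** Put $\Delta=2\pi D^{1-\alpha}/\Omega$. Choose $\Lambda$, then $\Omega$, then $R$ so that
$$\Lambda\varsigma^\alpha\ge2D+\frac{6D}\tau,\qquad \Delta\le\min\Big\{\frac\tau2,\frac{\varsigma}{2D+\Lambda(2D)^\alpha}\Big\},\qquad R\varsigma^\alpha\ge D+(\Lambda+\Omega)D^\alpha+\frac{6D}\tau.$$

The following fact is used three times. Suppose $s\le3D$, and $\dot s\le b-Ks^\alpha$ wherever $s>0$, with $K\varsigma^\alpha\ge b+6D/\tau$. Then $s\le\varsigma$ after a time $\tau/2$.

First take $s=|a-v^0|-\epsilon_1$, with $b=D$ and $K=\Lambda$. This gives
$$|a-v^0|\le\epsilon_1+\varsigma\qquad(t\ge t_0+\tau/2). \tag{10}$$

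From then on, $u\le g+v^0+\epsilon_1+\epsilon_2+\varsigma$. Let $s$ be $\mu^+$ minus this upper bound, with $b=2D$ and $K=\Lambda$. Then
$$\mu^+\le g+v^0+\epsilon_1+\epsilon_2+2\varsigma\qquad(t\ge t_0+\tau).$$

Next, $|\dot\eta|\le(\Lambda+\Omega)D^\alpha$. Taking $s=g+\eta-\epsilon_2-\mu^+$ and $K=R$ gives
$$\mu^+\ge g+\eta-\epsilon_2-\varsigma\qquad(t\ge t_0+\tau/2). \tag{11}$$

Let $t\ge t_0+\tau$. During $[t-\Delta,t]$, either $a$ vanishes or the phase makes a full turn. In both cases $\eta=a$ at some instant. Apply (10) and (11) at that instant, and use $\dot\mu^+\ge-\Lambda(2D)^\alpha$ together with the Lipschitz bounds. The choice of $\Delta$ gives
$$\mu^+(t)\ge g(t)+v^0(t)-\epsilon_1-\epsilon_2-3\varsigma.$$

So $\mu^+$ is within $\epsilon_1+\epsilon_2+3\varsigma$ of $g+v^0$. By symmetry, $\mu^-$ is within the same distance of $g-v^0$. Subtracting proves the claim. ∎

### C. The common error system

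The differentiator and the controller will share one error system. Let $e=(e_1,\dots,e_N)\in\mathbb R^{Nq}$. Each row of a matrix $H$ belongs to one agent, which measures the corresponding entry of

$$y=He+\sum_{\ell=1}^MG_\ell\eta_\ell+\nu, \tag{12}$$

where $\nu$ is noise. A *link* from $j$ to $i$ is a fixed vector $G$, with an entry $1$ in a row of agent $i$, such that agent $j$ can add $G\eta$ to $y$. The other entries of $G$ are arbitrary.

Suppose that $H$ has full column rank and that the links form a strongly connected graph. Select $Nq$ rows that form an invertible matrix $H_0$. For each selected row $\iota$ and each sign $\pm$, choose a spanning tree of links directed away from the owner of the row. Put one element (8)–(9) on every arc of every tree. Number these $M=2Nq(N-1)$ elements so that parents precede children.

Element $\ell$ uses its link vector $G_\ell$, and its receiver reads the designated entry of $y$. Its input and output are
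$$v_\ell=\delta_\ell\zeta_\ell,\qquad\hat\zeta_\ell=\frac{(\mu_\ell^+-\mu_\ell^-)_+}{2\delta_\ell},$$
where $\delta_\ell>0$. On an arc leaving the root, $\zeta_\ell=(\pm y_\iota)_+$. On any other arc, $\zeta_\ell$ is the output of the parent element.

Agent $i$ assembles a copy $\tilde y^i$ of the selected entries. It measures its own entries directly, and obtains each other entry as the difference of the two outputs it receives. Let $\tilde e_i$ be the $i$-th block of $H_0^{-1}\tilde y^i$.

To close the loop, each coordinate of $e_i$ is the variable $z_0$ of a copy of (3), in which $z_0+\sigma$ is the same coordinate of $\tilde e_i$.

**Theorem 3.** Let $H$ have full column rank and the links be strongly connected. The parameters $\delta_\ell,\Lambda_\ell,\Omega_\ell,R_\ell$ can be chosen so that the following hold. Solutions exist on $[0,\infty)$. There are a constant $\varkappa$ and a time $T$, depending only on the initial state, such that every solution with $\|\nu\|\le\varepsilon$ satisfies
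$$|z_k|\le\varkappa\varepsilon^{1-k/(m+1)},\qquad a_\ell\le\varkappa\varepsilon\qquad(t\ge T)$$
for all copies of (3), $0\le k\le m$, and all $\ell$. For $\nu=0$, the origin is globally finite-time stable.

**Proof.** The right-hand side is measurable in time, upper semicontinuous in the state, compact and convex valued, and of at most linear growth. It always contains a velocity tangent to the cones: at a tip $\dot a\ge0$, and any unit vector may be taken from $\operatorname{dir}(0)$. The viability theorem [24, §5] gives global solutions.

*Step 1: choice of the amplitudes.* Let $\bar W$ be the maximum of $W$ over all copies of (3). Put
$$\varrho=2^{m+1},\qquad U=2+\max_{\bar W\le2}\|He\|,$$
and let $\bar g\ge1$ bound all $\|G_\ell\|$. Choose $\kappa\in(0,1]$ with $2(3M+2)\kappa\|H_0^{-1}\|\le\vartheta$. Starting from $\delta_0=1$, choose the $\delta_\ell$ successively so small that
$$A_\ell:=4\varrho^2U\,\delta_\ell/\delta_{\ell-1}\le2^{-\ell}\kappa\,\delta_{\ell-1}/\bar g.$$
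Then the $\delta_\ell$ decrease, and
$$\sum_{\ell'>\ell}\bar gA_{\ell'}\le\kappa\delta_\ell\qquad(0\le\ell\le M). \tag{13}$$
Put $\varepsilon_0=\kappa\delta_M$ and
$$\mathcal B=\{\bar W\le1,\ a_\ell\le A_\ell,\ |\mu_\ell^\pm|\le2\varrho U\text{ for all }\ell\}.$$
Consider a solution starting in $\mathcal B$ with $\|\nu\|\le\varepsilon_0$. Let $t_1\le\infty$ be the first time at which $\bar W=2$.

*Step 2: bounds that do not depend on the remaining gains.* On $[0,t_1)$, as long as $a_\ell$ and $\mu_\ell^\pm$ obey the bounds defining $\mathcal B$,
$$\|y-He\|\le2\kappa,\qquad\|y\|\le U,\qquad\zeta_\ell\le2\varrho U/\delta_{\ell-1},\qquad v_\ell\le A_\ell/(2\varrho). \tag{14}$$
If they obey twice those bounds, one still has $\|y\|\le2U$ and $v_\ell\le A_\ell/\varrho$. In that larger region, $a_\ell$ decreases whenever it exceeds $A_\ell$, and $|\mu_\ell^\pm|$ decreases whenever it exceeds $2\varrho U$. By continuity, the original bounds and (14) hold throughout $[0,t_1)$.

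It follows that $\tilde e_i$ and all $\dot z_k$ are bounded on $[0,t_1)$, independently of the gains $\Lambda_\ell,\Omega_\ell,R_\ell$. So $He$ has a Lipschitz constant independent of these gains. There is also $t_*>0$, independent of them, such that $\bar W\le3/2$ on $[0,t_*]$.

*Step 3: choice of the gains.* Let $\zeta_\ell^0=(\pm(He)_\iota)_+$ be the ideal value on the tree containing element $\ell$. The gains are chosen in increasing order of $\ell$ so that
$$|\hat\zeta_\ell-\zeta_\ell^0|\le(3\ell+2)\kappa\qquad\text{on }[\ell t_*/M,\,t_1). \tag{15}$$

Apply Lemma 4 to element $\ell$ with $t_0=(\ell-1)t_*/M$, $\tau=t_*/M$ and $v^0=\delta_\ell\zeta_\ell^0$. Let $g$ be the relevant entry of
$$He+\sum_{\ell'<\ell}G_{\ell'}\eta_{\ell'}.$$
Since $|\dot\eta_{\ell'}|\le(\Lambda_{\ell'}+\Omega_{\ell'})A_{\ell'}^\alpha$, a suitable $D$ depends only on parameters already fixed.

By (13), the later elements and $\nu$ contribute at most $\epsilon_2=2\kappa\delta_\ell$. By (14) or the induction hypothesis, one can take $\epsilon_1=(3\ell-1)\kappa\delta_\ell$. With $\varsigma=\kappa\delta_\ell/3$, Lemma 4 gives (15).

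*Step 4: contraction.* By (14), (15) and the choice of $\kappa$, one has $\|\tilde e_i-e_i\|\le\vartheta$ on $[t_*,t_1)$. Lemma 1 then gives $t_1=\infty$, and $\bar W\le1/2$ for $t\ge t_*+1/\gamma$. By (8), (9) and (14), also $a_\ell\le A_\ell/\varrho$ and $|\mu_\ell^\pm|\le2U$ after a uniformly bounded time.

Give $z_k$ the weight $m+1-k$, give $a_\ell,\omega_\ell,\mu_\ell^\pm,\nu$ the weight $m+1$, and give time the weight one. The closed loop is invariant under this scaling. Let $\mathcal B_\rho$ be the dilation of $\mathcal B$ by $\rho$. The bounds above give a time $T_0$ such that, for every $\rho>0$:

> A solution starting in $\mathcal B_\rho$ with $\|\nu\|\le\varepsilon_0\rho^{m+1}$ stays in $\mathcal B_{2\rho}$ and lies in $\mathcal B_{\rho/2}$ for all $t\ge\rho T_0$.

Let the initial state be in $\mathcal B_{\rho_0}$, and put $\rho_\varepsilon=(\varepsilon/\varepsilon_0)^{1/(m+1)}$. Apply this statement repeatedly while the scale exceeds $\rho_\varepsilon$. By time $T=2\rho_0T_0$, the solution has entered $\mathcal B_{\rho_\varepsilon}$, and it then stays in $\mathcal B_{2\rho_\varepsilon}$. If $\varepsilon=0$, the halving never stops, so the state is zero for $t\ge T$. The inclusion in $\mathcal B_{2\rho}$ gives Lyapunov stability. ∎

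### D. Design of the differentiator via relative or absolute position information

Assume (2), take the rows $\pi_c$ of Lemma 2, and use the gains of Lemma 1 for $L=l+l_1$. Agent $i$ runs

$$\dot{\hat r}_{i,k}\in\hat r_{i,k+1}-\lambda_k\lfloor\tilde e_i\rceil^{\frac{m-k}{m+1}},\quad k=0,\dots,m,\qquad\hat r_{i,m+1}:=-u_i. \tag{16}$$

Channel $c$ carries

$$p_c=\pi_c\hat r_{j_c,0}+\sum_{\ell\text{ on }c}\eta_\ell. \tag{17}$$

The entries of $y$ held by agent $i$ are
$$C_i\hat r_{i,0}-C_ir_i,\qquad p_c+\pi_c(x_{j_c}-x_i)-\pi_c\hat r_{i,0}\quad(c\text{ heard by }i),$$
and $\tilde e_i$ is computed as in Section IV-C.

**Proof of sufficiency in Theorem 2.** Put $e_i=\hat r_{i,0}-r_i$. Without noise, the entries above equal $C_ie_i$ and $\pi_c(e_{j_c}-e_i)+\sum_{\ell\text{ on }c}\eta_\ell$. So $y$ has the form (12), with $\|\nu\|$ at most a fixed multiple of the noise size.

Lemma 2 says that $H$ has full column rank. Each channel provides a link from its sender to each listener, so the links are strongly connected. Finally, the coordinates of $\hat r_{i,k}-r_i^{(k)}$ satisfy (3), with $z_{m+1}$ a coordinate of $d_i-f^{(m+1)}$. Theorem 3 gives the required estimates.

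All exponents are rational, so the protocol is semialgebraic. Setting $x_i=u_i=d_i=0$ gives the DFD-A. ∎

**Remark 1.** Without noise, all oscillations stop in a finite time. An agent's incoming signals then need not determine its estimate, just as the zero input of an ideal relay does not determine its equivalent control. The closed loop determines the motion. This does not rely on a favorable choice of solution: the bound (6) holds for every solution and every bounded noise, including noise caused by quantizing or holding the messages.

**Remark 2.** The design uses $2Nq(N-1)$ signaling elements with widely separated parameters, and their frequencies grow as their amplitudes shrink. No useful bound on $\varkappa$ is claimed.

### E. Necessity of the partition condition

**Proof of necessity in Theorem 2.** It suffices to treat the absolute setting, which is the special case $x_i=u_i=d_i=0$ of the relative one. Let $S_0,\dots,S_n$ violate (2), and let a semialgebraic protocol satisfy Definition 2 for $\varepsilon=0$. Fix the initial data and the corresponding $T$.

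With $X=(f,\dots,f^{(m)},\xi)$ and $w=f^{(m+1)}\in Q=(-l,l)^q$, the noise-free network is a semialgebraic inclusion $\dot X\in\mathcal F(X,w)$.

The following standard facts are used [25]. Semialgebraic relations have semialgebraic selections. Semialgebraic sets and maps are analytic outside semialgebraic subsets of lower dimension. For a nonempty semialgebraic set $A$, $\dim(\bar A\setminus A)<\dim A$.

*Step 1: finding a smooth regime.* Choose a measurable $w$ that takes every rational value of $Q$ on a set of positive measure in every time interval. Such a function is obtained from countably many disjoint Cantor sets of positive measure. Let $X(t)$ be a corresponding solution.

Among all semialgebraic subsets of the state space that contain $X(I)$ for some open interval $I\subset(T,\infty)$, choose one, $\mathcal M$, of least dimension $d$. By minimality, $X$ cannot stay in the closure of a semialgebraic set of smaller dimension on any subinterval. After shrinking $I$ and $\mathcal M$, it may therefore be assumed that $\mathcal M$ is an analytic manifold on which all messages are analytic.

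For almost every $t\in I$, the pair $(X(t),w(t))$ lies in the semialgebraic set
$$\Sigma=\{(X,w)\in\mathcal M\times Q:\ \mathcal F(X,w)\cap T_X\mathcal M\ne\emptyset\}.$$
The choice of $w$ and the continuity of $X$ give $X(I)\times Q\subseteq\bar\Sigma$.

Take a semialgebraic selection $\Phi(X,w)\in\mathcal F(X,w)\cap T_X\mathcal M$ on $\Sigma$. It is analytic on a semialgebraic set $\Sigma^\circ$, open in $\mathcal M\times Q$, with $\dim(\bar\Sigma\setminus\Sigma^\circ)<d+q$. The points $X$ with $\{X\}\times Q\subseteq\bar\Sigma\setminus\Sigma^\circ$ form a semialgebraic set of dimension less than $d$. Hence $(X(t_0),w^0)\in\Sigma^\circ$ for some $t_0\in I$ and $w^0\in Q$.

For a short time after $t_0$, and for all inputs uniformly close to $w^0$, the solution can thus be continued by the analytic system $\dot X=\Phi(X,w)$. Every such continuation has exact estimates, because $t_0>T$.

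*Step 2: matching the messages to first order.* Consider $n+1$ continuations. Continuation $0$ has input $w^0$, and continuation $j\ge1$ has input $w^0+\theta w_j(t)$, with $\theta$ small. Denote their signals by $f^j$ and their messages by $p_c^j$. Require the following differences to vanish to first order in $\theta$:

- $C_{S_j}(f^j-f^0)$, for $j=1,\dots,n$;
- $p_c^j-p_c^{j'}$, whenever both $S_j$ and $S_{j'}$ meet $\Gamma_c$.

These requirements amount to $\sum_{j\geq1}\operatorname{rank}C_{S_j}+\sum_c(n_c-1)$ scalar outputs of $n$ copies of the linearization along continuation $0$. That system is analytic and has $nq$ inputs, which is more than its number of outputs.

Lemma 3 gives $(w_1,\dots,w_n)\not\equiv0$ on a subinterval, with all these outputs zero. Extend it by zero before that subinterval. Up to the end of the subinterval, all the listed differences are uniformly $O(\theta^2)$.

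*Step 3: splicing.* Let the true signal be $f^0$, and let every agent in $S_j$ follow its trajectory from continuation $j$. Choose its noise so that it receives exactly its inputs from that continuation. By Step 2, this is a solution with noise of size $O(\theta^2)$.

An agent in $S_j$ then outputs $f^j$. The difference $f^j-f^0$ is $\theta$ times the $(m+1)$-fold integral of $w_j$, and this integral is nonzero at some time for some $j\ge1$. Taking $\theta$ proportional to $\sqrt\varepsilon$ gives the stated lower bound, which is incompatible with (6). ∎

## V. Design of a distributed finite-time consensus controller

In the dual problem there are no communication channels, and the oscillations are carried by the agents' own motion. Consider

$$\dot s_i=u_i+\varphi_i(t),\qquad\dot s_0=\varphi_0(t),\qquad y_i=\sum_{j\in\Gamma}H_{ij}(s_j-s_0)+\nu_i, \tag{18}$$

where $s_i\in\mathbb R^q$, agent $0$ is the leader, and agent $i$ measures only $y_i$. The blocks $H_{ij}$ are arbitrary constant matrices known to the designer. This includes any linear projections of relative positions. The *sensing graph* has an arc from $j$ to $i$ when $H_{ij}\ne0$.

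**Assumption 2.** Each $\varphi_i-\varphi_0$ has a locally absolutely continuous $(m-1)$-th derivative, and $\|(\varphi_i-\varphi_0)^{(m)}\|\le L$ with $L$ known.

**Theorem 4.** Under Assumption 2, decentralized controllers achieving $s_i-s_0\to0$ from all initial states without noise exist if and only if $H_{SS}=[H_{ij}]_{i,j\in S}$ has full column rank for every strongly connected component $S$ of the sensing graph.

In that case there are finite-dimensional time-invariant controllers and a constant $\varkappa$ such that $\|\nu\|\le\varepsilon$ implies $\|s_i-s_0\|\le\varkappa\varepsilon$ after a finite time. Without noise, tracking is exact after a finite time and $u_i(t)$ is continuous for $t>0$.

**Proof.** Suppose $H_{SS}v=0$ with $v\ne0$. The component $S$ and the agents upstream of it form a closed subsystem. Adding $v$ to the positions in $S$ changes none of its measurements. It therefore has two solutions whose tracking errors differ by $v$, and they cannot both converge to zero.

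For sufficiency, first let the graph be strongly connected. For an element $\ell$ on an arc from $j$ to $i$, choose $b_\ell\in\mathbb R^q$ such that $H_{ij}b_\ell$ has an entry $1$. With $\tilde e_i$ as in Section IV-C, define

$$\begin{aligned}u_i&=\chi_{i,1}-\lambda_0\lfloor\tilde e_i\rceil^\alpha+\sum_{\ell\text{ sent by }i}b_\ell\dot\eta_\ell,\\ \dot\chi_{i,k}&\in\chi_{i,k+1}-\lambda_k\lfloor\tilde e_i\rceil^{\frac{m-k}{m+1}},\quad k=1,\dots,m,\qquad\chi_{i,m+1}:=0,\end{aligned} \tag{19}$$

where $\dot\eta_\ell$ is given by (8). Put $e_i=s_i-s_0-\sum_{\ell\text{ sent by }i}b_\ell\eta_\ell$. Then $y$ has the form (12), with $G_\ell$ equal to the sender's block column of $H$ times $b_\ell$. The coordinates of $e_i$ and of $\chi_{i,k}+(\varphi_i-\varphi_0)^{(k-1)}$ satisfy (3). Theorem 3 bounds both $e_i$ and $\eta_\ell$, and hence $s_i-s_0$.

For a general graph, apply this design to each component and proceed in topological order. The upstream tracking errors enter as noise, which is $O(\varepsilon)$ after a finite time. Linear growth excludes escape before that time, so Theorem 3 applies from then on.

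Without noise, each $a_\ell$ is $C^1$ and nonnegative. Thus $\dot a_\ell=0$ at every $t>0$ with $a_\ell(t)=0$, and the right-hand side of (8) tends to zero at such times. Hence $\dot\eta_\ell$ and $u_i$ are continuous for $t>0$. ∎

**Remark 3.** The rank condition is the one suggested by time-varying decentralized stabilization [13], [14]. Theorem 4 adds exact finite-time rejection of unknown disturbances by a time-invariant law. Up to a known input gain, the problem of [4] is the case $q=m=1$ with $H$ the pinned Laplacian.

## VI. Examples

### A. Point-to-point links

Let every channel have one listener, and let $C_1=I_q$ and $C_i=0$ for $i>1$. Then (2) says that every partition into $n+1$ nonempty parts is crossed by at least $nq$ channels. By the Tutte–Nash-Williams theorem [18] and Theorem 2, a strongly connected network admits a semialgebraic robust DFD exactly when its *undirected* multigraph contains $q$ edge-disjoint spanning trees.

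For two agents, one channel from agent 1 to agent 2 and $q-1$ channels in the opposite direction suffice. On the same network, the protocols of Theorem 1 can handle only scalar signals.

### B. One broadcast per agent

Keep the same sensors, and let each of $N\ge2$ agents broadcast one scalar to all the others. Condition (1) allows only $q=1$, whereas (2) allows exactly $q\le N$. For $q=N$, agent $i$ may take the $i$-th unit row as its code vector in (17).

### C. Tracking in an unsensed direction

Consider two followers in the plane. Agent 1 measures $s_1-s_0$ and the second coordinate of $s_2-s_1$. Agent 2 measures only the first coordinate of $s_2-s_1$.

Under any linear time-invariant controller, the closed-loop matrix is singular, because agent 2 has two position coordinates and one measurement. However, $H$ is nonsingular and the sensing graph is strongly connected. Under (19), both followers track the leader exactly in a finite time, and agent 2 rejects an unknown disturbance in a direction that it cannot sense.

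## VII. Conclusion

On a fixed strongly connected network, a finite-dimensional semialgebraic DFD with optimal accuracy orders exists exactly under the partition condition (2). Stable Filippov protocols on Euclidean state spaces are confined by the directed cut condition, and the gap can be arbitrarily large. The dual construction settles finite-time tracking for first-order agents with arbitrary fixed linear sensing. It remains open whether (2) can be attained with moderate gains, and whether exactness with poorer noise accuracy is possible on some networks that violate it.
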